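# Differentially Private Attention in Subquadratic Time at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention is the step in which a language model reads its context. It takes quadratic time, and it can expose the tokens that it reads. Known algorithms that address both problems need small logits, or incur an error worth about $\sqrt n$ of the $n$ tokens.

We give an $(\epsilon,\delta)$-differentially private algorithm for asymmetric softmax attention that runs in time $n^{3/2+o(1)}d$, with no restriction on the temperature or the dimension $d$. For normalized queries, its error in every row of every input is within a factor $O(\sqrt{\log(1/\delta)})$ of the local minimax error, plus any prescribed inverse polylogarithm. Under SETH, constant error in all rows needs time $n^{2-o(1)}$ even without privacy. The rows responsible for this barrier are therefore rows on which privacy already precludes an accuracy guarantee. The main tool is a sparse feature map of constant norm that approximates the Gaussian kernel multiplicatively.

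## 1 INTRODUCTION

Large language models are often run on long contexts that contain messages, records and retrieved documents. Every attention head compares each of $n$ queries with each of $n$ keys. This step dominates the cost of a long context, and it is also the step through which one token can affect what is computed for the others.

Gao, Song, Yang and Zhou [GSYZ23] proposed making this step both fast and differentially private (DP). They treat symmetric attention, with $Q=K$, and assume that all logits are at most $r<0.1$ in absolute value. Their algorithm forms an $n\times n$ matrix. Its error bound is about $4r$, which the uniform attention matrix also attains under that assumption. They leave asymmetric attention open and name private inference for whole models as the goal.

Large logits create two obstacles. First, attention then needs quadratic time under the Strong Exponential Time Hypothesis (SETH) [AS23, GHS+25]. Second, a single key can affect all $n$ rows, so independent noise must have scale $\sqrt n$. Noise drawn from a Gaussian process avoids this loss [HRW13], but it requires the full kernel matrix. We show that the accuracy of the Gaussian process can be had in subquadratic time.

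### 1.1 Key Definitions

**Definition 1.1 (Attention).** For $Q,K,V\in\mathbb R^{n\times d}$ with rows $q_i,k_j,v_j$, row $i$ of $\mathsf{Att}(Q,K,V)$ is
$$\frac{\sum_j e^{\langle q_i,k_j\rangle}v_j}{\sum_j e^{\langle q_i,k_j\rangle}}.$$
We assume $\|k_j\|_2\le1$ and $\|v_j\|_2\le 1$. This only fixes a scale, since $\|q_i\|_2$ acts as the inverse temperature.

**Definition 1.2 (Token-level privacy [DMNS06, KPRU14]).** Two contexts $X,X'$ are neighbors if they differ in one pair $(k_j,v_j)$. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all $Q$, all neighbors and all events $\mathcal O$,
$$\Pr[\mathcal M(Q,X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(Q,X')\in\mathcal O]+\delta.$$
In self-attention, token $j$ also owns $q_j$ and receives row $j$. The algorithm is *jointly* DP if, for every $j$, the remaining rows together satisfy this inequality when $(q_j,k_j,v_j)$ is replaced.

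**Definition 1.3 (Mass of a row).** Let
$$Z_i:=\sum_{j=1}^n e^{\langle q_i,k_j\rangle-\|q_i\|_2},\qquad \mathsf{opt}_i:=\frac1{1+\epsilon Z_i}.$$

A unit key aligned with $q_i$ adds $1$ to $Z_i$, and no key adds more. Thus $Z_i$ measures the softmax denominator in tokens. Replacing $1/\epsilon$ tokens can move row $i$ by about $\mathsf{opt}_i$, and a private algorithm cannot reliably detect such a replacement.

### 1.2 Our Result

**Theorem 1.4 (Main result, informal version of Theorem 4.1).** Fix any constant $C$, and let the queries have a common norm $R$, which may be arbitrarily large. There is an $(\epsilon,\delta)$-DP algorithm that runs in expected time $n^{3/2+o(1)}d$ and estimates each entry in row $i$ of $\mathsf{Att}(Q,K,V)$ with expected error at most
$$(\ln n)^{-C}+O\big(\sqrt{\log(1/\delta)}\big)\cdot\mathsf{opt}_i.$$

- **Optimality.** For $\delta\le\epsilon/10$, every private algorithm has error $\Omega(\mathsf{opt}_i)$ somewhere within distance $1/\epsilon$ of every input. Without the term $\mathsf{opt}_i$, the problem needs time $n^{2-o(1)}$ under SETH (Proposition 4.3).
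- **Symmetric attention.** If $q_i=Rk_i$ and $\|k_i\|_2=1$, then $1/Z_i$ is the largest attention weight in row $i$. For constant privacy and accuracy, a row only has to spread over a large constant number of tokens.
- **Whole models.** Unequal query norms and causal masks cost polylogarithmic factors. The algorithm is also jointly DP, so it can be used in every head of a transformer (Corollary 4.2).

The theorem follows from a new bound for private kernel density estimation (Theorem 5.2). The task is to estimate $Z_i=\sum_j e^{-\|x_i-y_j\|_2^2}$ for $n$ queries $x_i$ and $n$ private points $y_j$. The table takes $\epsilon$ constant and omits factors of $d$ and $\log(1/\delta)$.

| Method | Time | Error bound for $Z_i$ |
|---|---|---|
| Subsampling with independent noise | $n^{3/2}$ | $\widetilde O(\sqrt n)+o(Z_i)$ |
| Sketch with $s$ Fourier features [WNM23] | $ns$ | $O(n/\sqrt s+\sqrt s)$ |
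| Gaussian process [HRW13] | at least $n^2$ | $O(1)$ |
| **Theorem 5.2** | $n^{3/2+o(1)}$ | $O(1)+Z_i/(\ln n)^C$ |

All $n$ sums are thus answered with the additive noise of a single counting query.

Our neighbor relation differs from that of [GSYZ23], which protects a small change in one feature column. We protect an arbitrary change of one token, and neither notion contains the other. We also release the attention output, since the attention matrix itself has $n^2$ entries.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects notation and tools. Section 4 derives the main theorem from a mechanism for kernel sums. Section 5 explains that mechanism, and Section 6 lists open questions. The appendix contains the remaining proofs.

## 2 RELATED WORK

### 2.1 Fast Attention Computation

Alman and Song [AS23] compute attention in almost linear time when $d=O(\log n)$ and the entries are small. Quadratic lower bounds for larger entries appear in [KWH23, AS23, GHS+25]. Gupta et al. [GHS+25] allow any temperature in constant dimension, in time $\widetilde O(n^{2-1/d})$. KDEformer [ZHDK23] reduces attention to Gaussian kernel sums, and we use the same connection. Without privacy, $n$ such sums can be estimated to constant relative and additive error in time $n^{1.173+o(1)}$ [CS17, CKNS20].

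### 2.2 Differential Privacy for Attention and Kernel Sums

Ke et al. [KLS+24] privatize cross-attention by polynomial approximation. Their time and error grow with the number of monomials, whose degree grows with the logit bound. Alrawajfeh et al. [ADR+26] add Gaussian noise to cross-attention outputs for a set of learned queries.

The error term $O(\sqrt{\log(1/\delta)})\cdot\mathsf{opt}_i$ already follows from the Gaussian process mechanism of Hall, Rinaldo and Wasserman [HRW13]. Our contribution is to attain it in subquadratic time, up to the small additive term.

Fast private kernel sketches appear in [CS21, WNM23, BLM+24], and private near neighbor counting in [AIMN23]. The sketches of [WNM23, BLM+24] give pure DP and support unlimited queries, which ours does not. In high dimension, their error bounds are at least of order $\sqrt n$ tokens.

### 2.3 Hashing and Feature Maps

Our feature map draws on several known ideas:

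- projection followed by ball carving [AI06];
- trees of filters [ALRW17], pruned according to a cumulative score [AK20];
- correlated sampling from a Poisson process [LE18];
- random Fourier features [RR07].

For near neighbor search, it suffices to control collision probabilities up to a factor $n^{o(1)}$. We need a factor $1+o(1)$ together with constant norm. Correcting a feature sketch on selected pairs is also used, without privacy, in Scatterbrain [CDW+21].

## 3 PRELIMINARY

### 3.1 Notations

Fix a constant $C\ge1$, on which $O(\cdot)$ may depend, and let $n$ be sufficiently large. Put
$$L:=\ln n,\qquad \alpha:=L^{-C},\qquad \eta:=\exp(-L^{0.1}),\qquad \kappa(x,y):=e^{-\|x-y\|_2^2}.$$
Then $\eta$ is smaller than every fixed power of $1/L$, while $1/\eta=n^{o(1)}$.

We assume $\epsilon,\delta\in(0,0.1)$ and $\epsilon^{-1}\ln(1/\delta)=n^{o(1)}$. Time is measured on a real RAM that evaluates elementary functions and samples standard distributions. The running time is not part of the released output.

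### 3.2 Previous Tools

**Lemma 3.1 (Gaussian mechanism [DR14]).** Let $0<\epsilon_0\le1$. Adding independent Gaussian noise of standard deviation $2\beta\sqrt{\ln(2/\delta_0)}/\epsilon_0$ to each coordinate of a vector with $\ell_2$ sensitivity $\beta$ is $(\epsilon_0,\delta_0)$-DP.

**Lemma 3.2 (Composition [DR14]).** Privacy parameters add under adaptive composition. Also, for any $\delta_1>0$, a composition of $k$ mechanisms that are each $(\epsilon_0,\delta_0)$-DP is
$$\big(\epsilon_0\sqrt{2k\ln(1/\delta_1)}+k\epsilon_0(e^{\epsilon_0}-1),\ k\delta_0+\delta_1\big)\text{-DP}.$$

**Lemma 3.3 (Tail bounds [Wai19]).**

- **Part 1.** Let $\bar X$ be the average of $N$ i.i.d. variables in $[0,b]$ with mean at most $\mu$. Then $\Pr[|\bar X-\mathbb E\bar X|>\eta\mu]\le2e^{-\eta^2N\mu/(3b)}$.
- **Part 2.** Let $\gamma_1,\dots,\gamma_T$ be independent standard Gaussians, let $|\lambda_k|\le1$, and let $0\le r\le T$. Then $\Pr[|\sum_k\lambda_k(\gamma_k^2-1)|>r]\le2e^{-r^2/(8T)}$.

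**Lemma 3.4 (Mecke equation [LP17]).** For a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ and a nonnegative measurable function $\Phi$,
$$\mathbb E\sum_{z\in\Pi}\Phi(z,\Pi)=\int\mathbb E\,\Phi(z,\Pi\cup\{z\})\,\mu(dz).$$

**Lemma 3.5 (Orthogonal vectors [Wil05]).** Under randomized SETH, for every $c>0$ there is $D=O_c(\log n)$ for which the following problem cannot be solved in time $O(n^{2-c})$: given two sets of at most $n$ vectors in $\{0,1\}^D$, decide whether some vector of the first is orthogonal to some vector of the second.

## 4 MAIN RESULT

> **Algorithm 1: PrivateAttention$(Q,K,V)$**
>
> 1. Put $x_i=\sqrt{R/2}\,(q_i/R,\,0)$ and $y_j=\sqrt{R/2}\,\big(k_j,\sqrt{1-\|k_j\|_2^2}\big)$. If $R=0$, take all these points to be $0$.
> 2. Run Algorithm 2 on these points with values $(1,v_j)/\sqrt2$. Multiply its $i$-th output by $\sqrt2$ and call the result $(\widehat Z_i,\widehat U_i)$.
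> 3. Return $\widehat O_i=\widehat U_i/\widehat Z_i$, with entries clipped to $[-1,1]$. If $\widehat Z_i\le0$, return $\widehat O_i=0$.

**Theorem 4.1 (Main result).** Let $\|q_i\|_2=R$ for all $i$, with $R\ge0$ arbitrary. Algorithm 1 satisfies the following.

- **Part 1.** For every row $i$ and column $l$,
$$\mathbb E\,|\widehat O_{i,l}-\mathsf{Att}(Q,K,V)_{i,l}|\le O(\alpha)+O\big(\sqrt{\ln(1/\delta)}\big)\cdot\mathsf{opt}_i.$$
- **Part 2.** It is $(\epsilon,\delta)$-DP and jointly $(\epsilon,\delta)$-DP.
- **Part 3.** Its expected running time is $n^{3/2+o(1)}d$.

Theorem 1.4 follows by using $C+1$ in place of $C$.

*Proof of Part 1.* We have $\|x_i-y_j\|_2^2=R-\langle q_i,k_j\rangle$. Hence $Z_i=\sum_j\kappa(x_i,y_j)$, and the true entry is $U/Z_i$, where $U=\sum_j\kappa(x_i,y_j)v_{j,l}$ and $|U|\le Z_i$. We claim that
$$|\widehat O_{i,l}-U/Z_i|\le\frac{4\,(|\widehat U_{i,l}-U|+|\widehat Z_i-Z_i|)}{Z_i}.$$
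If $\widehat Z_i<Z_i/2$, the right side is at least $2$. Otherwise, the claim follows from
$$\frac{\widehat U_{i,l}}{\widehat Z_i}-\frac U{Z_i}=\frac{(\widehat U_{i,l}-U)-(U/Z_i)(\widehat Z_i-Z_i)}{\widehat Z_i},$$
since clipping does not increase the error.

By Part 1 of Theorem 5.2, the expected error is at most $O(\alpha)+O(\sqrt{\ln(1/\delta)})/(\epsilon Z_i)+2n^{-2}$. It is also at most $2$. Finally, $\min\{1,1/(\epsilon Z_i)\}\le2\,\mathsf{opt}_i$.

*Proof of Parts 2 and 3.* Step 1 transforms each token separately, and Step 3 transforms each output separately. Both parts therefore follow from Theorem 5.2. ∎

**Corollary 4.2 (Extensions).** Let $R\ge2$ and $\gamma\in(0,1)$, with $\log(ndR/\gamma)=n^{o(1)}$. Replace the factor $O(\sqrt{\ln(1/\delta)})$ by $\mathrm{polylog}(ndR/(\delta\gamma))$. The guarantees of Theorem 4.1 can then be met with any combination of the following changes.

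- **Part 1.** The queries have arbitrary norms in $[0,R]$.
- **Part 2.** Attention is causal, and $Z_i$ is summed over $j\le i$.
- **Part 3.** The error bound holds for all entries at once, with probability $1-\gamma$.

Moreover, consider a transformer with $\ell=n^{o(1)}$ heads in total and arbitrary token-wise maps that respect the norm bounds. Running each head with parameters $(\epsilon/\ell,\delta/\ell)$ makes its forward pass jointly $(\epsilon,\delta)$-DP. Each head meets the corresponding error bound on the inputs that it receives.

**Proposition 4.3 (Lower bounds).**

- **Part 1.** Let $\delta\le\epsilon/10$ and $n\ge1/\epsilon$. Fix any $(\epsilon,\delta)$-DP algorithm, any input and any entry $(i,l)$. One can replace at most $1/\epsilon$ tokens so that the expected error in that entry is at least $0.09\,\mathsf{opt}_i$. The replacement changes $\mathsf{opt}_i$ by at most a factor of $2$.
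- **Part 2.** Under randomized SETH, for every $c>0$, no algorithm with expected time $O(n^{2-c})$ achieves expected error $0.1$ in every entry. This holds without privacy, for $d=O_c(\log n)$ and $R=O_c(\log^2n)$.

Appendices C and D prove these two statements. Both lower bounds use standard arguments [AD20, KWH23].

## 5 TECHNIQUE OVERVIEW

Call a query and a key *near* if their kernel value is at least a threshold $\theta\approx n^{-1/2}$, and *far* otherwise. The two kinds of pairs are made private in different ways.

**Far pairs.** Each query samples each key with probability $p\approx n^{-1/2}$, where $p$ is somewhat larger than $\theta$. After reweighting, a sampled far key contributes much less than one token, so very little noise hides it. Secrecy of the sample [KLN+11] reduces the privacy cost of a query to $O(p)$. The cost of all $n$ queries is then about $p\sqrt n$.

**Near pairs.** These need correlated noise. Suppose that $\kappa(x,y)\approx\langle\Psi(x),\Psi(y)\rangle$ and $\|\Psi\|_2=O(1)$. Then adding constant noise to $\sum_j\Psi(y_j)$ protects all queries at once. Fourier features need $\theta^{-2}\approx n$ coordinates to resolve a kernel value $\theta$, which gives quadratic time. Our features have only $n^{o(1)}/\theta$ nonzero coordinates.

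**Combining the two.** The sketch also contains the far pairs, on which it is unreliable. A large cluster of far keys may be missed entirely or greatly overcounted. We therefore estimate the contribution of the far pairs to the sketch by a second private sample, and subtract it.

### 5.1 Sparse Features for the Gaussian Kernel

**Theorem 5.1.** Let $\theta\in[1/n,1]$. There are a number $B=O(1)$ and data-independent random maps $\Psi:\mathbb R^d\to\ell_2$ and $a,b:\mathbb R^d\to\mathbb R^{\mathrm{polylog}(n)}$ with the following properties. Write
$$G(x,y):=\langle\Psi(x),\Psi(y)\rangle,\qquad\widehat\kappa(x,y):=G(x,y)\,\langle a(x),b(y)\rangle.$$

- **Part 1.** Always, $\Psi(x)\ge0$ entrywise, $\|\Psi(x)\|_2^2\le2$, $\|a(x)\|_2\le B$ and $\|b(x)\|_2\le1$.
- **Part 2.** For fixed $x,y$, the following holds with probability at least $1-n^{-5}$. If $\kappa(x,y)\ge\theta$, then $|\widehat\kappa(x,y)-\kappa(x,y)|\le2\alpha\,\kappa(x,y)$. Otherwise, $G(x,y)\le3\theta$.
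- **Part 3.** $\mathbb E\,G(x,y)\le2\kappa(x,y)+2/n$.
- **Part 4.** In expectation, $\Psi(x)$ has $n^{o(1)}/\theta$ nonzero coordinates, and all three maps are evaluated at $x$ in time $n^{o(1)}d/\theta$.

The coordinates of $\Psi$ are leaves of random trees. Each node sees a projection of the input to $L^{0.8}$ dimensions, which is few enough to search exhaustively. A path has $L^{1.4}$ nodes and so sees $L^{2.2}$ dimensions in total. This exceeds the $L^2$ dimensions needed to preserve kernel values down to $1/n$ in expectation.

A hard decision at every node would accumulate too much error along such a path. We instead give the edges smooth weights, chosen so that the logarithm of the weight of a typical path is a nearly centered random walk. Only paths whose walk leaves a strip of width $o(L)$ are pruned. The maps $a$ and $b$ remove the small bias that remains. Appendix A gives the proof.

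### 5.2 Private Kernel Sums

The input consists of at most $n$ queries $x_i$ and at most $n$ private pairs $(y_j,v_j)$ with $\|v_j\|_2\le1$. Write $\kappa_{ij}$, $G_{ij}$ and $\widehat\kappa_{ij}$ for the values at $(x_i,y_j)$. Let $S_i=\sum_j\kappa_{ij}v_j$ and $Z_i=\sum_j\kappa_{ij}$. Set
$$\sigma=\frac{16\sqrt{\ln(4/\delta)}}{\epsilon},\quad p=\frac{\epsilon}{40\sqrt{n\ln(4/\delta)}},\quad\rho=2\sqrt{\ln\frac{16n}\delta},\quad\Gamma=\frac{\rho^2}{\eta^2},\quad\theta=\frac p{3\Gamma}.$$
Then $\sigma,\Gamma=n^{o(1)}$ and $\theta=n^{-1/2-o(1)}$.

The subroutine $\mathrm{SampledSum}$ takes probabilities $\pi_j$, vectors $c_j$ and a bound $\beta$. It includes each $j$ independently with probability $\pi_j$. It returns the sum of the included $c_j$, plus noise $\mathcal N(0,\beta^2\rho^2I)$.

> **Algorithm 2: PrivateKernelSums**
>
> 1. Draw $\Psi,a,b$ from Theorem 5.1 with threshold $\theta$.
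> 2. For each coordinate $f$ in the support of some $\Psi(x_i)$, form
> $$H_f=\sum_j\Psi_f(y_j),\qquad M_f=\sum_j\Psi_f(y_j)\,v_j\,b(y_j)^\top.$$
> Add independent $\mathcal N(0,\sigma^2)$ noise to every entry, obtaining $\widetilde H_f$ and $\widetilde M_f$.
> 3. For each query $i$:
>    - **Read the sketch.** Put $\widetilde G_i=\sum_f\Psi_f(x_i)\widetilde H_f$ and $S_i^{(1)}=\sum_f\Psi_f(x_i)\widetilde M_f\,a(x_i)$. Let $\lambda_i=\Gamma/\max\{\widetilde G_i,1\}$.
>    - **Estimate its far part.** Obtain $S_i^{(2)}$ from SampledSum with
>    $$\pi_j=1-e^{-\lambda_iG_{ij}},\quad c_j=\mathbf 1[\kappa_{ij}<\theta,\ 0<G_{ij}\le3\theta]\,\frac{\widehat\kappa_{ij}v_j}{\pi_j},\quad\beta=\frac{2B}{\lambda_i}.$$
>    - **Estimate the true far part.** Obtain $S_i^{(3)}$ from SampledSum with
>    $$\pi_j=p,\quad c_j=\mathbf 1[\kappa_{ij}<\theta]\,\frac{\kappa_{ij}v_j}p,\quad\beta=\frac\theta p.$$
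>    - Return $\widehat S_i=S_i^{(1)}-S_i^{(2)}+S_i^{(3)}$.

**Theorem 5.2 (Private kernel sums).** Algorithm 2 satisfies the following.

- **Part 1.** There is an event $\mathcal E$ of probability at least $1-n^{-2}$ such that, for all $i$ and $l$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\widehat S_{i,l}-S_{i,l}|\big]\le3\alpha Z_i+O(\sigma).$$
- **Part 2.** It is $(\epsilon,\delta)$-DP and jointly $(\epsilon,\delta)$-DP.
- **Part 3.** Its expected running time is $n^{1/2+o(1)}d$ per input point.

Appendix B gives the proof.

## 6 CONCLUSION

Private attention can be computed in subquadratic time without symmetry, small logits or low dimension. Up to an inverse polylogarithm, the error is that of the Gaussian process mechanism.

The result is asymptotic. Its overhead is $\exp(O(\log^{0.96}n))$, so a practical version would need a simpler feature map. We do not know whether the exponent $3/2$ is optimal, or whether $\alpha$ can be made polynomially small at the same noise level.

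Our accuracy analysis takes the inputs of a head to be independent of that head's randomness. This covers a forward pass, but not autoregressive decoding that reuses the sketch. Finally, $\mathsf{opt}_i$ is a local minimax benchmark. It is close to $1$ for a query that is far from all keys, and an algorithm tailored to particular inputs may do better on them.

# Appendix

**Roadmap.** Section A constructs the feature maps. Section B analyzes Algorithm 2. Section C proves the extensions, and Section D proves the lower bounds.

## A SPARSE FEATURES FOR THE GAUSSIAN KERNEL

### A.1 The Random Tree

Let $\varphi$ be the standard Gaussian density on $\mathbb R^t$, and set
$$T=\lceil L^{1.4}\rceil,\quad t=\lceil L^{0.8}\rceil,\quad w=L^{0.2},\quad\tau=L^{0.96},\quad\nu=\frac8{Tt(1+w^{-2})}.$$

**Definition A.1.** The tree has depth $T$. Independently, each internal node draws a matrix $A\in\mathbb R^{t\times d}$ with i.i.d. $\mathcal N(0,\nu)$ entries. Its children are the points $(z,h)$ of an independent Poisson process on $\mathbb R^t\times\mathbb R$ with intensity
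$$\frac{e^h}{w\sqrt{2\pi e}}\,dz\,dh.$$
For $x\in\mathbb R^d$, the edge to a child has *score* $s=\ln\varphi(z-Ax)-h$ and *weight*
$$\exp\Big(s+\frac12-\frac{s^2}{2w^2}\Big).$$
The weight $\omega_x(f)$ of a node $f$ is the product of the edge weights on its path from the root. The node is *alive for $x$* if two conditions hold:

- every node on that path, including $f$, has weight in $[e^{-\tau},e^\tau]$;
- every edge on that path has $\|z-Ax\|_\infty\le L$.

The vector $\psi(x)$ is indexed by leaves. It equals $\sqrt{\omega_x(f)}$ at leaves alive for $x$, and $0$ elsewhere. If its squared norm exceeds $e^{2\tau}$, we *reset* it to $0$.

### A.2 Change of Measure

Fix $x,y$, and let $u=\|x-y\|_2^2$. For an edge with scores $s$ for $x$ and $s'$ for $y$, put
$$\Delta=A(x-y),\qquad\zeta=z-\frac{A(x+y)}2,\qquad m=\frac{s+s'}2.$$
Write $\Delta=\sqrt{\nu u}\,g$, so that $g\sim\mathcal N(0,I_t)$. If $u=0$, draw $g$ independently. Define
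$$\xi=\frac{\|g\|_2^2+\langle\zeta,g\rangle^2/w^2}{t(1+w^{-2})}.$$

In the *base law* of $(A,\zeta,m)$, the three are independent, $A$ is as in Definition A.1, $\zeta\sim\mathcal N(0,I_t)$, and $m\sim\mathcal N(0,w^2)$. Unstarred expectations and probabilities involving $\xi$ refer to this law. Let
$$W_0(u)=(\mathbb E\,e^{-u\xi/T})^T.$$

Let $\Pr^*$ be the following law on trees with a marked root-to-leaf path. The $T$ triples $(A_k,\zeta_k,m_k)$ on the path are independent. Each has density proportional to $e^{-u\xi_k/T}$ relative to the base law. Given the path, the other children of its nodes, and all their descendants, are generated as in Definition A.1.

**Lemma A.2.**

- **Part 1.** For every $x$ and every value of $A$, the expected total weight of the edges from a node to its children is $1$.
- **Part 2.** For every nonnegative function $\Phi$ of the tree and a leaf,
$$\mathbb E\sum_{\text{leaves }f}\sqrt{\omega_x(f)\omega_y(f)}\;\Phi(\text{tree},f)=W_0(u)\;\mathbb E^*\Phi(\text{tree},\text{marked leaf}).$$

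*Proof.* For fixed $A$, the map $(z,h)\mapsto(\zeta,m)$ preserves Lebesgue measure. Also $s-s'=\langle\zeta,\Delta\rangle$. The intensity times the geometric mean of the two edge weights is
$$\begin{aligned}
\frac{e^h}{w\sqrt{2\pi e}}\exp\Big(m+\frac12-\frac{s^2+s'^2}{4w^2}\Big)
&=\sqrt{\varphi(\zeta-\tfrac\Delta2)\varphi(\zeta+\tfrac\Delta2)}\cdot\frac{e^{-m^2/(2w^2)}}{w\sqrt{2\pi}}\cdot e^{-\langle\zeta,\Delta\rangle^2/(8w^2)}\\
&=\varphi(\zeta)\cdot\frac{e^{-m^2/(2w^2)}}{w\sqrt{2\pi}}\cdot e^{-\|\Delta\|_2^2/8-\langle\zeta,\Delta\rangle^2/(8w^2)}\\
&=\varphi(\zeta)\cdot\frac{e^{-m^2/(2w^2)}}{w\sqrt{2\pi}}\cdot e^{-u\xi/T}.
\end{aligned}$$
The first step uses the definition of the scores and $s^2+s'^2=2m^2+\langle\zeta,\Delta\rangle^2/2$. The second uses the parallelogram law, and the third uses the definition of $\nu$.

Taking $y=x$ and integrating gives Part 1. For Part 2, regard each child as a Poisson point marked by its subtree, and apply Lemma 3.4 once at each level. ∎

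### A.3 The Mean Kernel

Define the entire function
$$W(u)=\big(\mathbb E[e^{-u\xi/T}\mathbf 1_{\xi\le4}]\big)^T,$$
and let $F(u)=e^{-u}/W(u)$.

**Lemma A.3.**

- **Part 1.** For $u\ge0$, we have $\Pr^*[\xi_k>4]\le\eta^3$ and $(1-T\eta^3)W_0(u)\le W(u)\le W_0(u)$.
- **Part 2.** On the complex disc $|u|\le L^{1.1}$, the function $F$ is analytic and bounded by an absolute constant. On $[0,L]$, it is uniformly $1+o(1)$.

*Proof of Part 1.* Under the base law,
$$\xi=\frac{\|g\|_2^2}t\cdot\frac{1+\gamma^2/w^2}{1+1/w^2},$$
where $\gamma=\langle\zeta,g\rangle/\|g\|_2$ is a standard Gaussian independent of $g$. Hence $\mathbb E\xi=1$ and $\operatorname{Var}\xi=O(1/t+1/w^4)=O(L^{-0.8})$. Moreover,
$$\Pr[\xi>4]\le\Pr[\|g\|_2^2>2t]+\Pr[\gamma^2>w^2]\le2e^{-t/8}+2e^{-w^2/2}\le\eta^3.$$
Reweighting by a decreasing function of $\xi$ can only reduce this tail. Finally, $W(u)/W_0(u)$ is the $\Pr^*$-probability that all $\xi_k\le4$.

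*Proof of Part 2.* By Cauchy–Schwarz,
$$|\mathbb E[(\xi-1)\mathbf 1_{\xi\le4}]|=|\mathbb E[(\xi-1)\mathbf 1_{\xi>4}]|\le\eta.$$
On the disc we have $|u/T|\le1$. A second-order Taylor bound therefore gives
$$\mathbb E[e^{-u(\xi-1)/T}\mathbf 1_{\xi\le4}]=1+O\big(\eta+|u/T|^2L^{-0.8}\big).$$
Raising this to the power $T$ yields $e^uW(u)=\exp\big(O(T\eta+|u|^2L^{-2.2})\big)$. Both claims follow. ∎

### A.4 The Effect of Pruning

**Lemma A.4.** Let $X=\langle\psi(x),\psi(y)\rangle\in[0,e^{2\tau}]$.

- **Part 1.** If $u\le L$, then $|\mathbb EX-W(u)|\le\eta W(u)$.
- **Part 2.** For all $u$, $\mathbb EX\le2\max\{e^{-u},1/n\}$.
- **Part 3.** In expectation, $\psi(x)$ has at most $e^\tau$ nonzero coordinates and is computed in time $n^{o(1)}d$.

*Proof of Part 1.* Call the marked leaf *good* if it is alive for both points and neither vector is reset. By Lemma A.2,
$$\mathbb EX=W_0(u)\,{\Pr}^*[\text{good}].\tag{1}$$
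We bound each way in which the leaf can fail to be good.

Note that $\xi_k\le4$ implies $\|g_k\|_2^2\le8t$. By Lemma A.3, the latter holds for all $k$ except with probability $T\eta^3$. Condition on such $g_1,\dots,g_T$. Then
$$\|\Delta_k\|_2^2\le64L/T\le1.$$
Under this conditioning, the $\zeta_k$ and $m_k$ are all independent. We have $m_k\sim\mathcal N(0,w^2)$, and $\zeta_k$ is a centered Gaussian with covariance $\preceq I$. We treat $x$, as the case of $y$ is symmetric.

*The box condition.* On the marked path, $z_k-A_kx=\zeta_k-\Delta_k/2$. This condition therefore fails with probability at most $2Tt\,e^{-(L-1)^2/2}$.

*The weight condition.* The scores $s_k=m_k+\langle\zeta_k,\Delta_k\rangle/2$ are independent centered Gaussians with variances in $[w^2,w^2+16L/T]$. The log-weight of the marked node at depth $r$ is
$$\sum_{k\le r}s_k+\sum_{k\le r}\Big(\frac12-\frac{s_k^2}{2w^2}\Big).$$
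The first sum has variance at most $2Tw^2$. Its absolute value exceeds $\tau/2$ with probability at most
$$2e^{-\tau^2/(16Tw^2)}=e^{-\Omega(L^{0.12})}.$$
The mean of the second sum has absolute value at most $8L/w^2\le\tau/4$. By Part 2 of Lemma 3.3, it deviates from its mean by more than $\tau/4$ with probability $e^{-\Omega(\tau^2/T)}=e^{-\Omega(L^{0.52})}$. Take a union bound over $r\le T$.

*The reset.* Condition on a marked path that is alive for $x$. By Part 1 of Lemma A.2, the leaves that branch off at a marked node $f$ have expected total weight $\omega_x(f)\le e^\tau$. The expected total weight of all leaves is thus at most $(T+1)e^\tau$. By Markov's inequality, $\psi(x)$ is reset with probability at most $(T+1)e^{-\tau}$.

Together these bounds give $\Pr^*[\text{good}]\ge1-\eta/2$. Combine this with Eq. (1) and Part 1 of Lemma A.3.

*Proof of Part 2.* Eq. (1) holds for all $u$, so $\mathbb EX\le W_0(u)$. Lemma A.3 gives $W_0(u)\le2e^{-u}$ on $[0,L]$, and $W_0$ is decreasing.

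*Proof of Part 3.* The expected total weight at each depth is $1$, and an alive node has weight at least $e^{-\tau}$. Each depth therefore has at most $e^\tau$ alive nodes in expectation. We explore these nodes from the root.

An edge between two alive nodes has weight at least $e^{-2\tau}$, so its score satisfies $s\ge-2\tau-1$. Since $\varphi\le1$, this gives $h\le2\tau+1$. Also, $z$ lies in one of at most $(2L+2)^t$ unit lattice cubes around $Ax$.

At each alive node, we inspect the points in those cubes with $h\le2\tau+1$. Given that the node is alive, their expected number is at most $(2L+2)^te^{2\tau+1}=n^{o(1)}$. Matrices and the contents of cubes are sampled on first use and stored in dictionaries. Computing $Ax$ costs $O(td)$ per node. ∎

### A.5 Removing the Remaining Bias

**Lemma A.5.** There are $B=O(1)$ and random maps $a,b$ of polylogarithmic dimension, with $\|a(x)\|_2=B$ and $\|b(y)\|_2=1$, that can be evaluated in time $d\,\mathrm{polylog}(n)$ and satisfy the following. For fixed $x,y$ with $u\le L$,
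$$\Pr\big[|\langle a(x),b(y)\rangle-F(u)|>\alpha\big]\le n^{-10}.$$

*Proof.* Put $U=L^{1.1}$ and substitute $r=1-e^{-u/U}$. If $r$ is complex and $|r|\le1/2$, then $u=-U\ln(1-r)$ satisfies $|u|<U$. By Lemma A.3 and Cauchy's estimate, $F=\sum_kc_kr^k$ with $|c_k|=O(2^k)$.

For $u\in[0,L]$ we have $0\le r\le L^{-0.1}$. Truncating at degree $D=\lceil10C\rceil$ thus causes error $o(\alpha)$. Expanding the powers of $r$ gives
$$F(u)=\sum_{k=0}^D\beta_ke^{-ku/U}+o(\alpha),\qquad B:=\sum_k|\beta_k|=O(4^D).$$
The coefficients depend only on $n$ and $C$, through the moments $\mathbb E[\xi^k\mathbf 1_{\xi\le4}]$ for $k\le D$. These are two-dimensional integrals, and inverse polylogarithmic accuracy suffices.

Draw $k$ with probability $|\beta_k|/B$, and then draw $\phi\sim\mathcal N(0,(2k/U)I_d)$. The vectors
$$B\operatorname{sign}(\beta_k)\,(\cos\langle\phi,x\rangle,\ \sin\langle\phi,x\rangle)\quad\text{and}\quad(\cos\langle\phi,y\rangle,\ \sin\langle\phi,y\rangle)$$
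have an inner product in $[-B,B]$, with mean $\sum_k\beta_ke^{-ku/U}$. Concatenate $N'=O(B^2L/\alpha^2)$ independent copies and divide by $\sqrt{N'}$. Hoeffding's inequality finishes the proof. ∎

### A.6 Proof of Theorem 5.1

Take $N=\lceil100Le^{2\tau}/(\eta^2\theta)\rceil=n^{o(1)}/\theta$ independent trees. Let $\Psi(x)$ be the concatenation of their vectors $\psi(x)$, divided by $\sqrt N$. Replace it by $0$ if its squared norm exceeds $2$. Take $a,b$ from Lemma A.5.

Part 1 holds by construction. Parts 3 and 4 follow from Lemma A.4, since the replacement can only decrease $G$.

For Part 2, consider $G(x,y)$ before the replacement. It is an average of $N$ copies of $X$, so Part 1 of Lemma 3.3 applies. Each of the following fails with probability at most $n^{-10}$.

- If $\kappa(x,y)\ge\theta$, then $u\le L$ and $\mathbb EX\ge\theta/2$. Hence $|G(x,y)-W(u)|\le3\eta W(u)$.
- If $\kappa(x,y)<\theta$, then $\mathbb EX\le2\theta$. Hence $G(x,y)\le3\theta$.

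The first statement, applied to $(x,x)$ and $(y,y)$, shows that neither vector is replaced. In the near case, Lemma A.5 and $F(u)=1+o(1)$ now give
$$\widehat\kappa(x,y)=(1\pm3\eta)\,W(u)\,(F(u)\pm\alpha)=(1\pm2\alpha)\,e^{-u}.$$
The total failure probability is at most $4n^{-10}$. ∎

## B ANALYSIS OF THE KERNEL SUM MECHANISM

### B.1 Privacy

**Lemma B.1.** Suppose that the following requirements hold on all inputs.

- **Requirement 1.** The pair $(\pi_j,c_j)$ depends on the private data only through token $j$.
- **Requirement 2.** $\|c_j\|_2\le\beta$, where $\beta$ is fixed.
- **Requirement 3.** $\pi_j\le p$ whenever $c_j\ne0$.

Then SampledSum is $(4p,\delta_0)$-DP, where $\delta_0=\delta/(8n)$.

*Proof.* Setting $\pi_j=0$ whenever $c_j=0$ does not change the output law. So we may assume that all $\pi_j\le p$.

Let $P,P'$ be the output laws on inputs that differ in token $j$. Let $P_0$ be their common law given that $j$ is excluded. Let $P_1$ be the law on the first input given that $j$ is included. Conditioning on the other inclusions and applying Lemma 3.1 gives $P_1(\mathcal O)\le eP_0(\mathcal O)+\delta_0$. Therefore
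$$P(\mathcal O)\le(1+2p)P_0(\mathcal O)+\delta_0\le\frac{1+2p}{1-p}P'(\mathcal O)+\delta_0\le e^{4p}P'(\mathcal O)+\delta_0,$$
where the second step uses $P'\ge(1-p)P_0$. ∎

*Proof of Part 2 of Theorem 5.2.* Fix $\Psi,a,b$. One token contributes a vector of norm at most $\sqrt2\,\|\Psi(y_j)\|_2\le2$ to $(H_f,M_f)_f$. The sensitivity is thus at most $4$, and Step 2 is $(\epsilon/2,\delta/2)$-DP by Lemma 3.1.

Now fix the output of Step 2, which determines every $\lambda_i\le\Gamma$. The call for $S_i^{(3)}$ meets the requirements of Lemma B.1 directly. In the call for $S_i^{(2)}$, if $c_j\ne0$ then $\lambda_iG_{ij}\le3\Gamma\theta=p$. Hence
$$\frac{\lambda_iG_{ij}}2\le\pi_j\le p,\qquad\|c_j\|_2\le\frac{BG_{ij}}{\pi_j}\le\frac{2B}{\lambda_i}.\tag{2}$$
This call also meets the requirements.

Apply Lemma 3.2 with $k=2n$ and $\delta_1=\delta/4$. All the calls together have first privacy parameter at most
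$$8p\sqrt{n\ln(4/\delta)}+64np^2\le\epsilon/2,$$
and second parameter at most $\delta/2$. Composing with Step 2 gives $(\epsilon,\delta)$-DP.

For joint privacy, observe that the law of $(\widehat S_i)_{i\ne j}$ does not depend on the query $x_j$. ∎

### B.2 Accuracy

*Proof of Part 1 of Theorem 5.2.* Let $\mathcal E$ be the event that Part 2 of Theorem 5.1 holds for all pairs $(x_i,y_j)$. A union bound gives $\Pr[\mathcal E]\ge1-n^{-2}$. Put
$$G_i=\sum_jG_{ij},\qquad Y_i=1+G_i+|\widetilde G_i-G_i|.$$
Given $\Psi$, the difference $\widetilde G_i-G_i$ is a centered Gaussian with variance at most $2\sigma^2$. With Part 3 of Theorem 5.1, this gives
$$\mathbb EY_i\le3+2Z_i+2\sigma.$$

On $\mathcal E$, the error in coordinate $l$ is a sum of four terms.

*Bias.* Every far pair has $G_{ij}\le3\theta$. Given the feature maps and the sketch, the mean of $S_i^{(2)}$ is therefore $\sum_{j\text{ far}}\widehat\kappa_{ij}v_j$. The mean of $S_i^{(3)}$ is $\sum_{j\text{ far}}\kappa_{ij}v_j$. The noiseless part of $S_i^{(1)}$ is $\sum_j\widehat\kappa_{ij}v_j$. So the bias is at most
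$$\sum_{j\text{ near}}|\widehat\kappa_{ij}-\kappa_{ij}|\le2\alpha Z_i.$$

*Noise in $S_i^{(1)}$.* Its standard deviation is $\sigma\|\Psi(x_i)\|_2\|a(x_i)\|_2\le\sqrt2B\sigma$.

*Fluctuation of $S_i^{(2)}$.* We have $1/\lambda_i\le Y_i/\Gamma$. By Eq. (2), the conditional sampling variance is at most
$$\sum_j\pi_j\|c_j\|_2^2\le\frac{2B^2G_i}{\lambda_i}\le\frac{2B^2Y_i^2}\Gamma.$$
The added noise has standard deviation at most $2B\rho Y_i/\Gamma$. Since $\Gamma=\rho^2/\eta^2$, the conditional expected absolute error is at most $4B\eta Y_i$.

*Fluctuation of $S_i^{(3)}$.* The sampling variance is at most $\theta Z_i/p\le Z_i/\Gamma$. The added noise has standard deviation at most $\rho/\Gamma$. The expected absolute error is thus at most $\eta(Z_i+2)$.

Summing the four terms and using $\eta=o(\alpha)$ gives $3\alpha Z_i+O(\sigma)$. ∎

### B.3 Running Time

*Proof of Part 3 of Theorem 5.2.* By Theorem 5.1, computing the features, building the sketch and reading it take expected time $n^{o(1)}d/\theta$ per point. For each coordinate $f$, we also store the keys with $\Psi_f(y_j)>0$ and the prefix sums of these entries.

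The sample for $S_i^{(3)}$ is generated by geometric jumps, in expected time $O((1+pn)d)$.

For $S_i^{(2)}$, compute $G_i=\sum_f\Psi_f(x_i)H_f$ and draw a $\mathrm{Poisson}(\lambda_iG_i)$ number of indices. To draw one index:

1. Choose $f$ with probability proportional to $\Psi_f(x_i)H_f$.
2. Choose $j$ with probability proportional to $\Psi_f(y_j)$.

By Poisson splitting, the multiplicities of the indices $j$ are independent $\mathrm{Poisson}(\lambda_iG_{ij})$ variables. The set of distinct indices therefore has exactly the law required by SampledSum.

We have $\lambda_iG_i\le\Gamma(1+|\widetilde G_i-G_i|)$. Given $\Psi$, the expected number of draws is thus $O(\Gamma\sigma)=n^{o(1)}$. For each drawn index, computing $c_j$ takes one pass over the support of $\Psi(x_i)$ and $d\,\mathrm{polylog}(n)$ further operations. The total is $n^{1/2+o(1)}d$ per point. ∎

## C EXTENSIONS

We prove Corollary 4.2. Each of the first three constructions splits the privacy budget into polylogarithmically many equal parts, so they can be combined.

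*Proof of Part 1.* Replace a query of norm less than $\alpha$ by $0$. Round every other norm up to a number of the form $\alpha(1+\alpha/L)^k$. This leaves $J=O(L\alpha^{-1}\ln(R/\alpha))$ possible norms.

Let $\kappa=e^{\langle q_i,k_j\rangle-\|q_i\|_2}$, and let $\kappa'$ be its value after rounding. For a small query, $\kappa\le\kappa'=1\le e^{2\alpha}\kappa$. Otherwise, $\kappa^{1+\alpha/L}\le\kappa'\le\kappa$. In both cases,
$$|\kappa'-\kappa|\le3\alpha\kappa+1/n.$$
Each kernel sum therefore changes by at most $3\alpha Z_i+1$. Run one instance of Algorithm 2 for each norm, with parameters $(\epsilon/J,\delta/J)$, and argue as in Theorem 4.1.

*Proof of Part 2.* Use the dyadic decomposition of [DNPR10]. Every prefix is a disjoint union of $O(L)$ dyadic intervals, and every token belongs to $O(L)$ such intervals. Run one instance for each interval, on the queries whose prefixes use it. Add the resulting kernel sums before dividing. The instances have $O(nL)$ input points in total.

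*Proof of Part 3.* By Markov's inequality, each entry is within three times its expected-error bound with probability at least $2/3$. Take entrywise medians over $O(\log(nd/\gamma))$ independent runs.

*Proof for transformers.* Fix a token $j$ and process the heads in order. Let the *view* consist of all head outputs received so far by the other tokens. The view and their fixed inputs determine their next queries, keys and values.

Given the view, the next triple of token $j$ is random, and its law may differ between the two neighboring inputs. The next head uses fresh randomness, and its joint privacy guarantee holds for every pair of values of that triple. It therefore holds for any two mixtures of such values. Lemma 3.2 now shows that the final view is $(\epsilon,\delta)$-DP. The final states of the other tokens are functions of this view and their own inputs.

Fresh randomness also makes the inputs of each head independent of its feature maps, so the accuracy bound applies. ∎

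## D LOWER BOUNDS

*Proof of Part 1 of Proposition 4.3.* Let $r=\lfloor1/\epsilon\rfloor\ge0.9/\epsilon$. Choose $r$ tokens and replace their keys by $q_i/\|q_i\|_2$, or by any unit vector if $q_i=0$. Give all of them the value $+e_l$ in one context $X^+$, and the value $-e_l$ in another context $X^-$.

In both contexts, the mass of row $i$ lies in $[Z_i,Z_i+r]$. So $\mathsf{opt}_i$ changes by at most a factor of $2$. The two true entries differ by at least
$$\frac{2r}{r+Z_i}\ge1.8\,\mathsf{opt}_i.$$

Let $\mathcal O$ be the event that the estimate is at least the midpoint of these entries. Applying the privacy inequality $r$ times gives
$$\Pr_{X^+}[\mathcal O]\le e\Pr_{X^-}[\mathcal O]+re\delta\le e\Pr_{X^-}[\mathcal O]+e/10.$$
We therefore cannot have both $\Pr_{X^+}[\mathcal O]>0.9$ and $\Pr_{X^-}[\mathcal O]<0.1$. On one of the two contexts, the error is at least $0.9\,\mathsf{opt}_i$ with probability at least $0.1$.

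*Proof of Part 2.* Take an orthogonal vectors instance with $n$ vectors $x$ and $n-1$ vectors $y$ in $\{0,1\}^D$. Define
$$q_x=-4L\sqrt D\,\Big(x,\ \tfrac12,\ \sqrt{D-\|x\|_2^2}\Big),\qquad k_y=\frac{(y,0,0)}{\sqrt D}.$$
Give every key $k_y$ the value $e_1$. Add one more key, $(0,1,0)/\sqrt D$, with value $0$. All queries have the same norm, which is $O(LD)$.

The logits of $q_x$ are $-4L\langle x,y\rangle$ for the keys $k_y$, and $-2L$ for the extra key. If $x$ is orthogonal to some $y$, the first output entry is at least $1-n^{-2}$. Otherwise, it is at most $1/n$.

An estimate with expected error at most $0.1$ is within $0.4$ of the truth with probability at least $3/4$. Taking medians over $O(\log n)$ runs therefore decides the instance, which contradicts Lemma 3.5 applied with $c/2$. ∎
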